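# Max-Cost Discrete Function Evaluation under an Exact Error Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the max-cost Discrete Function Evaluation Problem (DFEP) when at most $K$ of the $n$ objects may be misclassified. Nan, Wang and Saligrama (2015) construct a tree whose cost is within $O(\log n)$ of the optimum, but its errors can exceed $K$ by a factor that grows with the number of leaves. We remove this loss entirely. For any fixed number of classes, a look-ahead algorithm makes at most $K$ errors at $O(\log n)$ times the optimal cost, in time $N^{O(\log n/\log\log n)}$ on inputs of length $N$. For arbitrarily many classes we obtain the factor $O(\log n\log\log n)$ in quasi-polynomial time. In polynomial time we obtain $O(\log n)$ when $K$ is polylogarithmic, and $O(n^\beta)$ for every $K$ and every fixed $\beta>0$. Under Gap-ETH the exponent $\log n/\log\log n$ is optimal, as are the exponents of both polynomial-time algorithms.

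## 1 Introduction

A physician who orders tests one at a time would like to bound the bill for every patient. A few atypical cases can make that bound very large, so it is natural to give up on a prescribed number of them. When this number expresses a promised accuracy, it must be respected exactly.

A DFEP instance consists of a set $S$ of $n$ objects, classes $C_1,\dots,C_k$ partitioning $S$, and a set $T$ of tests with costs $c(t)$. Each test has a known outcome on each object, and any two objects differ on some test. A decision tree performs tests adaptively and outputs a class. Its *cost* is the largest total test cost incurred by an object. Let $OPT_K$ be the least cost of a tree that misclassifies at most $K\le n$ objects, and let $N$ be the input length. A *$\rho$-approximation* is a tree with at most $K$ errors and cost at most $\rho\,OPT_K$.

For $K=0$ the order of the best polynomial-time factor is known. The factor $O(\log n)$ is attained by Moshkov (2010), Cicalese et al. (2014) and Nan et al. (2015), and Szyfelbein (2026) gives a short analysis for object identification. Attaining $o(\log n)$ is NP-hard even with two classes (Cicalese et al., 2014).

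For $K>0$, the main trade-off theorem of Nan et al. (2015, Theorem 4.6) gives cost $O(\log n)\,OPT_K$ using the hinged-Pairs impurity. The accompanying error bound is $k(k-1)lK$, where $l$ is the number of leaves of the output. This loss can really occur. Take $S=\{0,1\}^d$, parity as the class, the coordinates as tests, and $K=1$. Hinged-Pairs vanishes on subcubes of four objects, so the greedy tree errs on $n/2$ objects.

We keep the error at $K$ and determine how much time this takes. All algorithms below are deterministic.

| Classes | Error budget | Factor | Time | Exponent under Gap-ETH |
|---|---|---|---|---|
| fixed $k$ | any $K$ | $O(\log n)$ | $N^{O(\log n/\log\log n)}$ | optimal |
| any $k$ | any $K$ | $O(\log n\log\log n)$ | $N^{O(\log n)}$ | within $O(\log\log n)$ |
| any $k$ | $K\le\log^f n$ | $O(\log n)$ | $N^{O(f)}$ | optimal |
| any $k$ | any $K$ | $O(n^\beta)$ | $N^{O(1/\beta)}$ | optimal |

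Here $f\ge1$ and $0<\beta\le1$ are constants, and optimality is up to a constant factor. The first two algorithms are not polynomial. Our lower bound shows that, already under ETH, no algorithm with their guarantees can be.

The main idea is to replace a fixed impurity function by the distances from a *target* number of correct answers. There is one distance for each class. The target can be passed to subtrees so that none of these distances ever increases, and the logarithmic losses at different levels of the recursion then telescope.

Earlier work on trees with errors, as far as we know, has no approximation guarantee of this kind. Approximate trees in the sense of Alkhalid et al. (2011) use a stopping rule at each leaf. Exact backtracking takes time exponential in the depth (see Blanc et al., 2021). Gahlawat and Zehavi (2024) study the parameterized complexity of exact optimization with outliers.

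Several of our tools come from elsewhere. Following the largest outcomes through an optimal tree is standard (Gupta et al., 2010; Cicalese et al., 2014). Scoring greedy choices by recursive calls goes back to Charikar et al. (1999) and Chekuri and Pál (2005), and quasi-polynomial recursion for decision trees to Ehrenfeucht and Haussler (1989). For many classes we use the round-or-cut method (Carr et al., 2000) and a moving threshold reminiscent of Seymour (1995). The lower bound builds a gap for set intersection, in the spirit of Lin (2018). It uses clause groups and dispersers as in Chalermsook et al. (2017), and parity to hide information, as in Koch et al. (2023).

**Organization:** Section 2 describes the algorithm and bounds its cost and running time. Section 3 identifies the accuracy benchmarks that it attains. Section 4 derives the trade-off theorems, with one proof deferred to the Appendix. Section 5 proves the lower bounds.

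## 2 Look-Ahead Algorithm and Analysis

We assume that costs are positive integers. Zero costs can be removed by multiplying all costs by $n$ and raising the zeros to 1. This at most doubles a positive scaled optimum, and an optimum of zero is recognized by performing all free tests. We give each node a branch for every outcome and measure cost over all root-to-leaf paths. Replacing unreached subtrees by leaves shows that $OPT_K$ is unchanged.

Fix an integer budget $B\ge1$ and discard the tests costing more than $B$. For $X\subseteq S$ define
$$n_y(X)=|X\cap C_y|,\qquad n_*(X)=\max_y n_y(X),\qquad \mu(X)=|X|-n_*(X).$$
A label attaining $n_*(X)$ is a *plurality label*. Let $\mathrm{val}(D,X)$ be the number of objects of $X$ that the tree $D$ classifies correctly; we omit $X$ when $D$ was built for $X$. Let $V_b(X)$ be the largest value of a tree of cost at most $b$. Over disjoint unions, $n_*$ and $V_b$ are subadditive and $\mu$ is superadditive.

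A test $t$ partitions $X$ by outcome. Fix a largest part $X^t$ and call it *heavy*. The other nonempty parts are *light* and have size at most $|X|/2$. Write $\mathcal L(X,t)$ for the family of light parts and $A(X,t)=X\setminus X^t$ for their union. The *spine* of a tree on $X$ is the path that takes the outcome of $X^t$ at every test $t$. The objects that leave the spine are those lying in $A(X,t)$ for some spine test $t$.

**Lemma 2.1.** *Let $D$ have cost at most $b$. Suppose its spine on $X$ has tests $t_1,\dots,t_p$ and ends in label $y_0$, and let $L\subseteq X$ be the set reaching that leaf. For every label $y$,*
$$\mathrm{val}(D,X)-n_y(X)\le n_{y_0}(L)-n_y(L)+\sum_{j=1}^p\ \sum_{Z\in\mathcal L(X,t_j)}\big(V_{b-c(t_j)}(Z)-n_y(Z)\big).$$

*Proof.* Fix $j$ and $Z\in\mathcal L(X,t_j)$. Consider the tree that performs $t_1,\dots,t_{j-1}$ and answers $y$ on any departure from the spine. If there is no departure, it continues with the subtree of $D$ below $t_j$ that corresponds to $Z$. This tree costs at most $b-c(t_j)$. Its gain over the constant answer $y$ on $Z$ equals the gain of $D$ on the objects of $Z$ that first leave the spine at $t_j$. These sets of objects, together with $L$, partition $X$. ∎

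The algorithm has integer parameters $\lambda\ge8$ and $\kappa\ge3$. Put $\lambda_X=\lambda$ if $\mu(X)\le\kappa$, and $\lambda_X=8$ otherwise. A test $t$ is *efficient* on $X$ if
$$|A(X,t)|>\frac{c(t)}{8B}|X|\qquad\text{or}\qquad \mu(X)-\mu(X^t)>\frac{c(t)}{\lambda_XB}\,\mu(X).$$
If $y$ is a plurality label, then $\mu(X^t)\le|X^t|-n_y(X^t)$ gives
$$|A(X,t)\setminus C_y|\le\mu(X)-\mu(X^t).\tag{1}$$

**Lemma 2.2.** *If no test is efficient on $X$, every tree of cost at most $B$ errs on at least $\mu(X)/3$ objects of $X$.*

*Proof.* Let $y_0$ be the label at the end of the spine. If $y_0$ is a plurality label, then by (1) at most $\mu(X)/8$ of the $\mu(X)$ objects outside $C_{y_0}$ leave the spine. The others are misclassified. If $y_0$ is not a plurality label, then $n_{y_0}(X)\le|X|/2$, while at most $|X|/8$ objects leave the spine. So there are at least $3|X|/8$ errors. ∎

Thus efficient tests alone already bring the error within a constant factor of the optimum. The difficulty is to recover the remaining errors, and for this we look ahead.

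The algorithm also takes a nonempty set $Y$ of labels and a finishing rule $\mathrm{Fin}$, which maps $X$ to a tree of value at least $n_*(X)$. The default rule returns a leaf with a plurality label. Given an integer target $\theta$, a label $y\in Y$ and a light part $Z$, put
$$\Delta_y=\theta-n_y(X),\qquad \theta_Z=\theta-\max_{y\in Y}n_y(X\setminus Z).$$

**Algorithm 1: $\mathrm{LookAhead}(X,b,\theta)$, for $0\le b\le B$**

1. Set $\theta\leftarrow\min(\theta,|X|)$. If $\mathrm{val}(\mathrm{Fin}(X))\ge\theta$, return $\mathrm{Fin}(X)$.
2. If some test $t$ is efficient on $X$, go to line 6 with this test.
3. If $\mu(X)>\kappa$, abort the whole computation.
4. For every $t$ with $c(t)\le b$ and every $Z\in\mathcal L(X,t)$, compute the *probe* $P_{t,Z}=\mathrm{LookAhead}(Z,b-c(t),\theta_Z)$.
5. If some such $t$ and some $y\in Y$ satisfy
$$\sum_{Z\in\mathcal L(X,t)}\big(\mathrm{val}(P_{t,Z})-n_y(Z)\big)\ge\frac{c(t)}{2B}\Delta_y,\tag{2}$$
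go to line 6 with this test. Otherwise return $\mathrm{LookAhead}(X,b,\theta-1)$.
6. For each $Z\in\mathcal L(X,t)$, let $D_Z$ be the better of $\mathrm{LookAhead}(Z,b,\theta_Z)$ and the probe $P_{t,Z}$, if one was computed. Return the tree with root $t$, light subtrees $D_Z$, and heavy subtree $\mathrm{LookAhead}\big(X^t,b,\theta-\sum_Z\mathrm{val}(D_Z)\big)$.

Every returned tree has value at least $n_*(X)$, by subadditivity. Past line 1 we have $\mu(X)\ge1$ and $\Delta_y\ge1$ for all $y\in Y$. In particular, a test used in line 6 has at least two parts.

We use the following observation repeatedly.

> **(F)** Suppose a quantity is nonincreasing along a path. Suppose that before each marked edge it lies in $[1,Q]$, and that a marked edge with test $t$ multiplies it by at most $1-c(t)/(aB)$. Then the marked edges cost at most $B+aB\ln Q$ in total.

Indeed, the quantity is still at least 1 before the last marked edge, and that edge costs at most $B$.

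**Theorem 2.3.** *Suppose the trees of $\mathrm{Fin}$ cost at most $F$. Unless it aborts, $\mathrm{LookAhead}(X,b,\theta)$ returns a tree of cost*
$$F+O\big(B(\log|X|+(\lambda+|Y|)\log\kappa)\big).$$
*It makes $N^{O(1+\log\kappa/\log(\lambda\log\kappa))}$ recursive calls.*

*Proof.* Follow a path from the root to a tree supplied by $\mathrm{Fin}$. The quantities $|X|$ and $\mu(X)$ never increase along it. Neither does any $\Delta_y$ with $y\in Y$. On a light edge,
$$\theta_Z-n_y(Z)\le\theta-n_y(X\setminus Z)-n_y(Z)=\Delta_y.$$
On a heavy edge, $\Delta_y$ decreases by $\sum_Z(\mathrm{val}(D_Z)-n_y(Z))\ge0$. Lowering the target only decreases it further.

Light edges halve $|X|$, so they cost $O(B\log|X|)$ in total. For heavy edges of efficient tests, apply (F) to $|X|$, to $\mu$ while $\mu>\kappa$, and to $\mu$ afterwards. These edges cost $O(B(\log|X|+\lambda\log\kappa))$.

It remains to charge the heavy edges of tests chosen by (2). At such a node no test is efficient and $\mu(X)\le\kappa$. We claim that the label $y$ in (2) satisfies
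$$\Delta_y\le\kappa,\quad\text{and $y$ is a plurality label if }|X|>3\kappa.\tag{3}$$
The left side of (2) is at most $|A(X,t)\setminus C_y|$. For a plurality label, (1) therefore gives $\Delta_y\le\mu(X)/4$. For any other label we get $\Delta_y\le|X|/4$, while
$$\Delta_y>n_*(X)-n_y(X)\ge|X|-2\mu(X).$$
Hence $|X|<8\mu(X)/3$, and (3) follows. The heavy edge multiplies $\Delta_y$ by at most $1-c(t)/(2B)$. By (F), the edges charged to each label cost $O(B\log\kappa)$. This proves the cost bound.

For the number of calls, fix a call and consider those reached from it without entering a probe. Their sets form a laminar family of fewer than $2n$ sets, and each set occurs with at most $n+1$ targets. Together they issue polynomially many probes. It therefore suffices to bound how deeply probes nest.

A probe for $t$ has
$$\mu(Z)\le\mu(X)-\mu(X^t)\le\frac{c(t)}{\lambda B}\mu(X),$$
and it reduces $b$ by $c(t)$. A probe with $\mu(Z)=0$ returns at once. So consider $d$ nested probes whose last set has $\mu\ge1$. Their tests $t_1,\dots,t_d$ cost at most $B$ in total, and the AM–GM inequality gives
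$$1\le\kappa\prod_{i=1}^d\frac{c(t_i)}{\lambda B}\le\kappa(\lambda d)^{-d}.$$
With $u=(\ln\kappa)/d$ this says $u+\ln u\ge\ln(\lambda\ln\kappa)$. Thus $d\le2\ln\kappa/\ln(\lambda\ln\kappa)$. ∎

## 3 Admissible Benchmarks

We now show that the algorithm lowers its target only when the target is out of reach. We state this for a general benchmark, since it will be needed twice.

**Definition.** A family of integers $W_b(X)\le|X|$, for $0\le b\le B$ and $X\subseteq S$, is *admissible* for $(Y,\mathrm{Fin})$ if:

1. Each $W_b$ is subadditive over disjoint unions.
2. Whenever $W_b(X)>\mathrm{val}(\mathrm{Fin}(X))$, there are a label $y\in Y$ and tests $t_1,\dots,t_p$ of total cost at most $b$ such that
$$\sum_{j=1}^p\ \sum_{Z\in\mathcal L(X,t_j)}\big(W_{b-c(t_j)}(Z)-n_y(Z)\big)\ge\tfrac12\big(W_b(X)-n_y(X)\big).$$

**Theorem 3.1.** *Let $W$ be admissible. Unless it aborts, $\mathrm{LookAhead}(X,b,\theta)$ returns a tree of value at least $\min(\theta,W_b(X))$.*

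*Proof.* We use induction on $|X|$ and then on $\theta$. A return in line 1 is correct.

Consider a return in line 6. Suppose $\mathrm{val}(D_Z)\ge\theta_Z$ for some $Z$. The other subtrees have total value at least $n_*(X\setminus Z)\ge\theta-\theta_Z$, so the target is met. Otherwise the induction hypothesis gives $\mathrm{val}(D_Z)\ge W_b(Z)$ for every $Z$. With $v=\sum_Z\mathrm{val}(D_Z)$, the total value is then at least
$$v+\min\big(\theta-v,\,W_b(X^t)\big)\ge\min(\theta,W_b(X)).$$

For a return in line 5, it suffices to show that (2) has a solution whenever $W_b(X)\ge\theta$. Suppose first that some probe has $\mathrm{val}(P_{t,Z})\ge\theta_Z$. Let $y$ attain the maximum in the definition of $\theta_Z$. The term for $Z$ in (2) is at least $\Delta_y$ and the other terms are nonnegative, so (2) holds.

Otherwise every probe has $\mathrm{val}(P_{t,Z})\ge W_{b-c(t)}(Z)$, by induction. Take $y$ and $t_1,\dots,t_p$ from admissibility. The left sides of (2) for these tests sum to at least $\Delta_y/2>0$, and their costs sum to at most $B$. So one of them satisfies (2). ∎

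**Corollary 3.2.** *With $Y$ the set of all labels, $W_b=V_b$ is admissible for every finishing rule.*

*Proof.* Apply Lemma 2.1 to an optimal tree, with $y=y_0$. ∎

The cost bound in Theorem 2.3 then grows with $k$. The next benchmark avoids this dependence by settling for half of the possible gain.

**Lemma 3.3.** *Let $|X|\le\nu$, where $\nu\ge3$, and let $y$ be a label. In time $N^{O(1+\log\nu/\log\lambda)}$ one can compute a tree $\mathrm{Half}_y(X)$ of cost $O(\lambda B\log\nu)$ whose gain $\gamma(X)=\mathrm{val}(\mathrm{Half}_y(X))-n_y(X)$ satisfies*
$$V_B(X)-n_y(X)\le2\gamma(X).$$

*Proof.* Use $\kappa=\nu$ throughout, so that no call aborts. Define a finishing rule as follows. For each $y'\ne y$, run the algorithm of Corollary 3.2 on the two-class instance $X\cap(C_y\cup C_{y'})$, with budget $B$, the default finishing rule, and the size of that instance as target. Let $\mathrm{Fin}(X)$ be the best on $X$ among these trees and a plurality leaf. Its cost is $O(\lambda B\log\nu)$.

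We claim that
$$W_b(X)=n_y(X)+\left\lceil\tfrac12\big(V_b(X)-n_y(X)\big)\right\rceil$$
is admissible for $(\{y\},\mathrm{Fin})$. Subadditivity follows from that of $V_b$ and of the ceiling.

Put $\Gamma=V_b(X)-n_y(X)$ and suppose $W_b(X)>\mathrm{val}(\mathrm{Fin}(X))$. Apply Lemma 2.1 to an optimal tree. Performing its spine tests, and answering $y_0$ on $L$ and $y$ elsewhere, is a tree of cost at most $B$ that uses only two labels. Therefore
$$n_{y_0}(L)-n_y(L)\le\mathrm{val}(\mathrm{Fin}(X))-n_y(X)\le\lceil\Gamma/2\rceil-1.$$
The double sum in Lemma 2.1 is thus at least $\lceil\Gamma/2\rceil$. Replacing $V$ by $W$ retains at least half of each term, which proves the claim.

Take $\mathrm{Half}_y(X)=\mathrm{LookAhead}(X,B,|X|)$ and apply Theorems 2.3 and 3.1. ∎

## 4 Trade-off Bounds

In this section $\kappa=3K+3$. We assume that a single leaf makes more than $K$ errors, since otherwise it is optimal.

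**Theorem 4.1.** *For every $\rho\ge2+\ln n$, a tree with at most $K$ errors and cost $O(\rho+k\log\kappa)\,OPT_K$ can be computed in time $N^{O(1+\log\kappa/\log\rho)}$.*

*Proof.* Let $Y$ contain all labels, use the default finishing rule, and put $\lambda=\max(8,\lceil\rho/\ln\kappa\rceil)$. Say that $B$ *succeeds* if $\mathrm{LookAhead}(S,B,n-K)$ does not abort and returns a tree with at most $K$ errors.

Every $B\ge OPT_K$ succeeds. An optimal tree makes at most $K$ errors on each subset, so Lemma 2.2 gives $\mu(X)\le3K$ whenever line 3 is reached. Also $V_B(S)\ge n-K$, so Theorem 3.1 and Corollary 3.2 give the required value.

Binary search finds a successful $B$ such that $B=1$ or $B-1$ fails. In either case $B\le OPT_K$. Theorem 2.3 now gives the cost and the running time. ∎

Taking $\rho=2+\ln n$ gives the first row of the table. To remove the dependence on $k$ we use the following lemma, proved in the Appendix.

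**Lemma 4.2.** *Let $|G|\le\nu$, where $\nu\ge3$, and let $\Lambda\ge2+\ln\ln\nu$. In time $N^{O(1+\log\nu/\log\Lambda)}$ one can compute a tree $\mathrm{Exact}(G)$ of cost $O(\Lambda B\log\nu)$ and value at least $V_B(G)$.*

**Theorem 4.3.** *For any number of classes and every $\Lambda\ge2+\ln\ln(3\kappa)$, a tree with at most $K$ errors and cost $O(\log n+\Lambda\log\kappa)\,OPT_K$ can be computed in time $N^{O(1+\log\kappa/\log\Lambda)}$.*

*Proof.* Proceed as in Theorem 4.1 with $\lambda=\max(8,\lceil\Lambda\rceil)$, with one change. A call with $|X|\le3\kappa$ immediately returns $\mathrm{Exact}(X)$, computed with $\nu=3\kappa$. This tree has value at least $V_B(X)\ge V_b(X)$, so the induction in Theorem 3.1 still applies.

By (3), all remaining uses of (2) involve a plurality label. Each corresponding heavy edge therefore shrinks the single nonincreasing quantity $\min_y\Delta_y$, which is at most $\kappa$ before that edge. By (F), the term $|Y|\log\kappa$ in Theorem 2.3 becomes $\log\kappa$. Adding the cost of $\mathrm{Exact}$ and multiplying the running times completes the proof. ∎

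The other three rows of the table follow from $\Lambda=\Theta(\log\log n)$, $\Lambda=\Theta(\sqrt{\log n})$ and $\Lambda=\Theta(n^{\beta/2})$, respectively.

## 5 Hardness Results

Call a 3CNF formula *$\epsilon$-far* if every assignment violates at least an $\epsilon$ fraction of its clauses. Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts that there are constants $\epsilon,c_0>0$ such that satisfiable and $\epsilon$-far formulas with $M$ clauses cannot be distinguished in time $O(2^{c_0M})$.

We use two standard constructions. Both can be listed in time polynomial in their total size.

- **Expander walks** (Ajtai et al., 1987). For fixed $\epsilon>0$ and any $0<\pi<1/2$, there is a multiset $\mathcal I$ of $(M/\pi)^{O(1)}$ sequences in $[M]^\ell$, with $\ell=O(\log(1/\pi))$, with the following property. Any set of at least $\epsilon M$ indices is avoided by at most a $\pi$ fraction of the sequences.
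- **Almost independent subsets** (Naor and Naor, 1993; Alon et al., 1992). For $q$ a power of two, an integer $R$, and an $m$-element set, there is a multiset $\mathcal E$ of $(q^R\log(2m))^{O(1)}$ subsets with the following property. Any $j\le R$ distinct elements all lie in a random member of $\mathcal E$ with probability between $q^{-j}/2$ and $2q^{-j}$. To obtain it, give each element $\log_2q$ bits from an almost $(R\log_2q)$-wise independent space, and include the element when its bits are all zero.

**Lemma 5.1.** *Fix $\epsilon>0$. Given a 3CNF formula with $M$ clauses and integers $1\le r\le M$ and $h\ge2$, one can construct a DFEP instance and an error budget $K$ in time $(2^{M/r}Mh^r)^{O(1)}$. The instance has two classes, unit costs, at most three outcomes per test, and $n\le(Mh^r)^{O(1)}$ objects. If the formula is satisfiable then $OPT_K\le r$. If it is $\epsilon$-far then $OPT_K>h$.*

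*Proof.* Write each clause with exactly three literal positions. Divide the clauses into $r$ groups of size at most $\lceil M/r\rceil$. There is one test $(i,a)$ for each group $i$ and each assignment $a$ to the variables of that group that satisfies all its clauses.

Take $\mathcal I$ with $\pi=(2h)^{-r}/32$, so that $\ell=O(r\log h)$. Let $q$ be the least power of two with $q\ge4h^2$, and put
$$p=q^{-r}8^{-\ell},\qquad R=\lceil2\log_q(16/p)\rceil.$$
Then $R>r$ and $q^R=h^{O(r)}$. Take $\mathcal E$ over the set of tests.

An object is a tuple $(I,\sigma,E,x)$. Here $I\in\mathcal I$ is a sequence of clauses, $\sigma\in\{0,1\}^{3\ell}$ gives a bit for each literal position of $I$, $E\in\mathcal E$, and $x\in\{-1,1\}^r$. Its class is $\prod_ix_i$. The test $(i,a)$ *passes* if it belongs to $E$ and $\sigma$ agrees with $a$ at every position whose variable is assigned by $a$. The test outputs $x_i$ if it passes and 0 otherwise. Probabilities below refer to a uniformly random object.

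Call a leaf *informed* if its path contains a passing test from every group. At any other leaf, flipping $x_i$ for a missing group preserves the path and changes the class. Such a leaf is correct on exactly half of its objects. So the accuracy of any tree is at most
$$\tfrac12+\tfrac12\Pr[\text{an informed leaf is reached}],\tag{4}$$
with equality if informed leaves answer $\prod_i x_i$.

Suppose the formula is satisfiable, and perform the $r$ tests given by a satisfying assignment. All of them pass with probability at least $8^{-\ell}q^{-r}/2=p/2$. The accuracy is at least $1/2+p/4$.

Now suppose the formula is $\epsilon$-far. Fix one test from each group, and form a global assignment by giving each variable a value used by one of these tests. Every violated clause contains a variable on which two of the tests disagree, because the test of its own group satisfies it. If all $r$ tests pass, then $I$ avoids the violated clauses and $\sigma$ is determined by $I$. Hence any $j\le R$ distinct tests that include every group all pass with probability at most $2\pi8^{-\ell}q^{-j}$.

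Consider a tree of depth at most $h$, with no test repeated on a path. At most $(2h)^j$ nodes are entered by a $j$-th passing test, since such a node is determined by the positions and signs of the passes. An object reaching an informed leaf either completes all groups at its $j$-th pass, for some $r\le j<R$, or has at least $R$ passes. The probability of reaching an informed leaf is therefore at most
$$\sum_{j\ge r}2\pi8^{-\ell}\Big(\frac{2h}{q}\Big)^j+2\Big(\frac{2h}{q}\Big)^R\le4\pi(2h)^rp+2q^{-R/2}\le\frac p4.$$
By (4), the accuracy is at most $1/2+p/8$.

Finally we make all objects distinguishable. Replace each object by $w=\lceil16h/p\rceil$ copies, and add for each copy a test recognizing that copy alone. In a tree of depth $h$, replacing these tests by their negative branches changes the route of at most $h$ copies of each original object. The accuracy in the far case is thus at most $1/2+p/8+h/w\le1/2+3p/16$. Set $K=\lfloor n(1/2-p/4)\rfloor$. The size bounds follow from the choices above. ∎

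**Theorem 5.2.** *Assume Gap-ETH and fix $a\ge1$. The following hold even for two classes and unit costs.*

1. *No algorithm finds an $O(\log^an)$-approximation in time $N^{o(\log N/\log\log N)}$.*
2. *Finding an $O(n^\beta)$-approximation requires time $N^{\Omega(1/\beta)}$ for all sufficiently small constants $\beta$.*
3. *Finding an $O(\log^an)$-approximation on instances with $K\le\log^fn$ requires time $N^{\Omega(f)}$ for all sufficiently large constants $f$.*

*Proof.* An approximation with factor at most $h/r$ distinguishes the two cases of Lemma 5.1.

For part 1, take $r=\lceil\sqrt{M/\log M}\rceil$ and $h=\lceil M^{a+1}\rceil$. Then $\log N=O(\sqrt{M\log M})$ and $r\log^an=o(h)$. The stated running time is $2^{o(M)}$.

For part 2, take $r$ constant and $h=2^{\lceil M/r^2\rceil}$. For large $M$ we have $N\le2^{CM/r}$, where $C$ does not depend on $r$. With $r=\lfloor1/(2C\beta)\rfloor$ we get $rn^\beta=o(h)$. An algorithm with running time $N^{c/\beta}$ would decide the formula in time $2^{O(cM+M/r)}$. This contradicts Gap-ETH when $c$ and $\beta$ are small.

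For part 3, take $r$ constant and $h=\lceil M^{a+1}\rceil$, so that $K\le M^{Cr}$ with $C$ independent of $r$. Add $2^{\lceil M/r\rceil}$ objects of one class, on which all old tests output 0. Add one test recognizing this set and one test for each of its members. The two cases become $OPT_K\le r+1$ and $OPT_K>h$. For large $M$ we have $\sqrt M\le\log n\le\log N=O(M/r)$. Thus $K\le\log^{2Cr}n$ and $(r+1)\log^an=o(h)$. Choose $r=\lfloor f/(2C)\rfloor$ and conclude as in part 2. ∎

Part 1 survives under ETH with a small loss. The PCP theorem of Dinur (2007) maps a 3CNF formula of size $M_0$ to a gap instance with $M_0\,\mathrm{polylog}\,M_0$ clauses. The same parameters therefore exclude time $N^{\log N/(\log\log N)^C}$ for a suitable constant $C$.

## 6 Conclusion

An error budget can be met exactly at logarithmic overhead in max-cost. For a fixed number of classes our factor has the same order as in the error-free problem, and under Gap-ETH the exponent of the running time cannot be improved by more than a constant factor. We do not know whether the extra $\log\log n$ in the factor is necessary when both the number of classes and the error budget are large.

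## References

- Ajtai, M., Komlós, J., and Szemerédi, E. (1987). Deterministic simulation in LOGSPACE. *STOC*.
- Alkhalid, A., Chikalov, I., and Moshkov, M. (2011). Comparison of greedy algorithms for α-decision tree construction. *Rough Sets and Knowledge Technology*.
- Alon, N., Goldreich, O., Håstad, J., and Peralta, R. (1992). Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 3.
- Blanc, G., Lange, J., and Tan, L.-Y. (2021). Learning stochastic decision trees. arXiv:2105.03594.
- Carr, R., Fleischer, L., Leung, V., and Phillips, C. (2000). Strengthening integrality gaps for capacitated network design and covering problems. *SODA*.
- Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D., and Trevisan, L. (2017). From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. arXiv:1708.04218.
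- Charikar, M., Chekuri, C., Cheung, T., Dai, Z., Goel, A., Guha, S., and Li, M. (1999). Approximation algorithms for directed Steiner problems. *J. Algorithms*, 33.
- Chekuri, C. and Pál, M. (2005). A recursive greedy algorithm for walks in directed graphs. *FOCS*.
- Cicalese, F., Laber, E., and Saettler, A. (2014). Decision trees for function evaluation: Simultaneous optimization of worst and expected cost. arXiv:1309.2796.
- Dinur, I. (2007). The PCP theorem by gap amplification. *J. ACM*, 54.
- Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*.
- Ehrenfeucht, A. and Haussler, D. (1989). Learning decision trees from random examples. *Information and Computation*, 82.
- Gahlawat, H. and Zehavi, M. (2024). Learning small decision trees with few outliers: A parameterized perspective. *AAAI*; arXiv:2505.15648.
- Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
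- Gupta, A., Nagarajan, V., and Ravi, R. (2010). Approximation algorithms for optimal decision trees and adaptive TSP problems. *ICALP*.
- Koch, C., Strassle, C., and Tan, L.-Y. (2023). Superpolynomial lower bounds for decision tree learning and testing. *SODA*; arXiv:2210.06375.
- Lin, B. (2018). The parameterized complexity of the $k$-biclique problem. *J. ACM*, 65.
- Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.
- Moshkov, M. (2010). Greedy algorithm with weights for decision tree construction. *Fundamenta Informaticae*, 104.
- Nan, F., Wang, J., and Saligrama, V. (2015). Max-cost discrete function evaluation problem under a budget. arXiv:1501.02702.
- Naor, J. and Naor, M. (1993). Small-bias probability spaces: Efficient constructions and applications. *SIAM J. Computing*, 22.
- Seymour, P. (1995). Packing directed circuits fractionally. *Combinatorica*, 15.
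- Szyfelbein, M. (2026). Simpler logarithmic approximation algorithms for the optimal decision tree and adaptive set cover. arXiv:2604.12036.

## Appendix

### Proof of Lemma 4.2

Put $\delta=1/\lceil256(1+\ln\ln\nu)\rceil$. After enlarging $\Lambda$ by a constant factor, we may assume that it is an integer with $\Lambda\ge16/\delta$. Call $X$ *flat* if
$$|A(X,t)|\le\frac{c(t)}{\Lambda B}|X|\quad\text{for all }t.$$
On a flat set, at most $|X|/\Lambda$ objects leave the spine of any tree of cost at most $B$.

At a set that is not flat, we always perform a test violating this inequality, which we call a *reducing test*. The procedure $\mathrm{Exact}$ begins by doing so until every part is flat. By subadditivity of $V_B$, it remains to treat a flat set $G$. We use induction on $|G|$.

**Candidates and cuts.** Fix a tree $D^*$ attaining $V_B(G)$. We try every label $y$ and every integer $0\le\theta\le|G|$, and keep the best tree found. The correct guess is $\theta=V_B(G)$, with $y$ the label ending the spine of $D^*$ on $G$.

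Let $z^*_s$ indicate that $D^*$ classifies $s$ correctly, and let $\psi^*_s$ indicate that it gives $s$ a label other than $y$. For vectors indexed by $G$, write $z(X)$ for the sum over $X$ and $\bar\psi(X)$ for the average. A *candidate* is a pair $z,\psi\in[0,1]^G$ with
$$z(G)\ge\theta,\qquad \bar\psi(G)\le1/\Lambda.$$
For the correct guess, $(z^*,\psi^*)$ is a candidate.

Given a candidate, the routine below returns either a tree of value at least $z(G)$ or a *cut*. A cut is a linear inequality of polynomial encoding length that the candidate violates and that, for the correct guess, $(z^*,\psi^*)$ satisfies. The ellipsoid method (Grötschel et al., 1988) makes polynomially many calls to such a routine and either obtains a tree or shows that no candidate satisfies all the returned cuts. For the correct guess the second outcome is impossible.

The routine builds its tree from the top, in two stages. Reducing tests are used at all nodes that are not flat, except where the second stage finishes a branch.

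**First stage.** For $j\ge0$ put
$$a_j=\tfrac1{16}+j\delta,\qquad H_j=\{s:\psi_s\ge a_j\}.$$
The *level* of a flat node $X$ is the least $j\ge0$ such that $\bar\psi<a_j$ at $X$ and at all its flat ancestors in this stage. Let $u=\ln(|G|/|X|)$. Let $\tau B$ be the total cost of the heavy edges above $X$ whose tests were chosen by rule 3 below. At a flat node of level $j$, apply the first rule that fits.

1. If $j\ge1$ and $\tau\le\Lambda u$, attach $\mathrm{Exact}(X)$. If its value $v$ is less than $z(X)$, return the cut $z(X)\le v$.
2. If $X\cap H_{j+1}=\emptyset$, pass to the second stage.
3. Otherwise put $H=X\cap H_{j+1}$, and perform a test with $|A(X,t)\cap H|>\delta c(t)|H|/B$. If there is none, return the cut $\bar\psi(H)\le\bar\psi(X)+\delta$.

A node of positive level lies inside a set with $\bar\psi\ge1/16$. Since $\bar\psi(G)\le1/\Lambda$, it satisfies
$$|X|\le16|G|/\Lambda,\qquad\text{so}\qquad u\ge\ln(1/\delta)\ge1.\tag{5}$$
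Thus rule 1 recurses on a smaller set. Its cut is valid because $z^*(X)\le V_B(X)\le v$.

The candidate violates the cut in rule 3, because $\bar\psi(H)\ge a_j+\delta>\bar\psi(X)+\delta$. To see that the cut is valid, consider the spine of $D^*$ on $X$. If it ends in $y$, at most $\delta|H|$ objects of $H$ leave it, so $\bar\psi^*(H)\le\delta$. Otherwise $\bar\psi^*(X)\ge1-1/\Lambda\ge1-\delta$. In both cases the cut holds.

*We claim that $\psi_s<1/8$ for every object that enters the second stage.* Along a path, the quantity $|X\cap H_{j+1}|$, with $j$ the current level, never increases. Each heavy edge of rule 3 multiplies it by at most $1-\delta c(t)/B$. By (F),
$$\tau\le1+(\ln\nu)/\delta.\tag{6}$$

Fix a path to a node where rule 2 applies. Rule 1 applies nowhere on this path. Let $X_i$ be its first flat node of level at least $i$, with parameters $\tau_i$ and $u_i$. All uses of rule 3 above $X_i$ have level below $i$, so
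$$|X_i\cap H_i|\le|G|e^{-\delta\tau_i}.$$
If $X_{i+2}$ exists, then $\bar\psi(X_{i+2})\ge a_i+\delta$. At least a $\delta$ fraction of $X_{i+2}$ therefore lies in $H_i$, which gives $u_{i+2}\ge\delta\tau_i-\ln(1/\delta)$. Combining this with (5) yields $u_{i+2}\ge\delta\tau_i/2$. Since rule 1 does not apply,
$$\tau_{i+2}>\Lambda u_{i+2}\ge8\tau_i,\qquad \tau_1>\Lambda u_1\ge1.$$
By (6), the final level $j$ satisfies
$$j+1\le3+2\log_8\big(1+(\ln\nu)/\delta\big)\le4+\ln\ln\nu+\ln(1/\delta)\le\frac1{16\delta}.$$
Hence $a_{j+1}\le1/8$, proving the claim.

**Second stage.** Let $\gamma$ be the gain from Lemma 3.3, for the label $y$ and $\lambda=\Lambda$. Each node carries a real *demand* $\Delta$, initially $z(X)-n_y(X)$. We maintain
$$\Delta\le\max\{\gamma(X),\ z(X)-n_y(X)\}.\tag{7}$$
If $\Delta\le\gamma(X)$, attach $\mathrm{Half}_y(X)$. Otherwise, use a reducing test if $X$ is not flat. If $X$ is flat, put $g(t)=\sum_{Z\in\mathcal L(X,t)}\gamma(Z)$ and perform a test with $g(t)\ge c(t)\Delta/(4B)$. If there is no such test, return the cut
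$$z(X)-n_y(X)\le2B\max_t\frac{g(t)}{c(t)}+4\gamma(X)\,\bar\psi(X),\tag{8}$$
where an empty maximum is 0.

The candidate violates (8). Its left side is at least $\Delta$ by (7), and each term on the right is less than $\Delta/2$.

To see that (8) is valid, consider the spine of $D^*$ on $X$. If it ends in $y$, Lemmas 2.1 and 3.3 bound $z^*(X)-n_y(X)$ by the sum of $2g(t)$ over the spine tests. This is at most the first term of (8). Otherwise $\bar\psi^*(X)\ge1/2$, and $z^*(X)-n_y(X)\le2\gamma(X)$ is at most the second term.

After performing a test, give each light part the demand
$$\Delta_Z=\min\big\{\Delta,\ \max\{\gamma(Z),\,z(Z)-n_y(Z)\}\big\}\ge0,$$
and give the heavy part the demand $\Delta-\sum_Z\Delta_Z$. If the latter is positive, no $\Delta_Z$ was truncated at $\Delta$. In that case the heavy demand is at most both $z(X^t)-n_y(X^t)$ and $\Delta-g(t)$. So (7) is preserved, and demands never increase along a path.

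The demands of the children sum to that of their parent. By induction, each second-stage subtree has value at least $n_y(X)+\Delta$, which at its entry node equals $z(X)$. Subtrees attached by rule 1 also have value at least $z(X)$. The whole tree therefore has value at least $z(G)$, as required.

**Cost.** The following bounds hold for every guess and every candidate. A light edge, or a heavy edge of a reducing test, from $X$ to $X'$ costs at most $\Lambda B\ln(|X|/|X'|)$. By the condition in rule 1, a recursive call on $X$ is thus reached at cost at most $2\Lambda B\ln(|G|/|X|)$. Over nested calls these amounts telescope to at most $2\Lambda B\ln\nu$.

Within the last call on a path, light edges and reducing tests cost at most $\Lambda B\ln\nu$. Heavy edges of rule 3 cost $O(\Lambda B\log\nu)$ by (6). The remaining heavy edges of the second stage cost $O(B\log\nu)$ while $\Delta\ge1$, by (F). There is at most one further such edge, because $g(t)$ is a positive integer. The final tree $\mathrm{Half}_y$ costs $O(\Lambda B\log\nu)$. The total is $O(\Lambda B\log\nu)$.

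**Running time.** Each call does polynomial work, apart from polynomially many calls to $\mathrm{Half}_y$ and to $\mathrm{Exact}$. By (5), recursive calls to $\mathrm{Exact}$ shrink the set by a factor of at least $\Lambda/16\ge\sqrt\Lambda$. The recursion depth is $O(1+\log\nu/\log\Lambda)$, and Lemma 3.3 gives the stated running time. ∎
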